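\documentclass{article}
\usepackage{amsmath,amssymb}

\title{Limits of Accuracy of Approximate Formulas for Multichannel Loss System with FCFD Preemptive Priority Discipline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a loss system with $m\ge2$ channels, Poisson input, general positive service times, and preemptive priorities with the First Come, First Displaced (FCFD) protocol. We ask how accurately the loss probability can be computed from $n$ values of the Laplace--Stieltjes transform of the service time, or of its successive derivatives, at nonnegative points. Moments are a particular case. For the highest priority, with arrival rate $\lambda$ and service times at most $Km/\lambda$ ($K\ge2$ fixed), the least worst-case absolute error is of order
$\min\{1,\sqrt m/n,m^{5/2}/n^3\}$.
Without the bound on service times, this error tends to $0$ if and only if $n/\sqrt m\to\infty$, and it tends to the trivial value $1/2$ if $n/\sqrt m\to0$. For the second priority, no formula whose points depend only on $m$ and the arrival rates has worst-case error below $1/2$, whatever $n$ is.
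\end{abstract}

\noindent{\bf Keywords:} multichannel loss system; loss probability; FCFD protocol; approximate formulas; lower bounds

\section{Introduction}

Loss systems with displacing priorities go back to Katzschner~\cite{Ka}. For the FCFD protocol with one priority, the loss probability is known for one channel, for constant service time, and for service time that is exponential or zero~\cite{Ta,Al}. For a related discipline, the sensitivity of lower priorities to the service time distribution was shown by simulation in~\cite{Ya}. Tatashev, Seleznjev and Yashina~\cite{TSY} proposed an approximate formula for the $m$-channel FCFD system. It uses two numbers for each priority: the mean service time, and the Laplace--Stieltjes transform at a point determined by $m$ and the arrival rates. The formula is exact for $m=1$, and no error bound is given for $m\ge2$.

The closest lower bounds known to us concern the mean waiting time in the $M/G/m$ waiting system. Gupta, Harchol-Balter, Dai and Zwart~\cite{GHDZ} proved that two moments do not suffice to approximate it. Gupta and Osogami~\cite{GO} studied bounds based on more moments and conjectured the form of the extremal distributions. These works do not give the order of the best error as a function of the number of parameters and the number of channels.

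This paper finds how far the approach of~\cite{TSY} can be improved by using $n$ values of the transform, or of its successive derivatives, instead of two. For the highest priority, $m\ge2$, and service times bounded by a fixed multiple $K\ge2$ of $m/\lambda$, the best worst-case error has the order
\begin{equation}\label{rate}
\varepsilon(m,n)=
\begin{cases}
1, & n\le\sqrt m,\\
\sqrt m/n, & \sqrt m\le n\le m,\\
m^{5/2}/n^3, & n\ge m.
\end{cases}
\end{equation}
The lower bound holds even if each point is chosen after the previous values are seen. In particular, no formula of this kind is exact for any $m\ge2$. The upper bound is attained at the first $n$ multiples of the point $\lambda/m$ used in~\cite{TSY}. It concerns the information contained in these values; we do not estimate the cost of computation.

Several tools are borrowed. Comparing exponential sums with polynomials through hyperbolic functions is an idea of Borwein and Erd\'elyi~\cite{BE}. The expansion of a determinant in Schur polynomials is classical; see~\cite{KT} for a similar use. The relation between matching moments and polynomial approximation is standard; see, e.g.,~\cite{KV}.

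The system and the class of formulas are defined in Section~2. Section~3 constructs weights that a formula cannot detect. Section~4 evaluates the loss probability for nearly constant service time. The lower bounds are proved in Section~5, and the upper bounds in Section~6. Section~7 deals with the second priority.

\section{System Description}

There are $m\ge2$ channels and $N$ priorities, priority~1 being the highest. Jobs of priority $i$ arrive in a Poisson process of rate $\lambda_i$. Their service times are positive, with distribution $B_i$ and transform $\beta_i(s)=\int e^{-sx}B_i(dx)$. All arrival processes and service times are independent. A job that finds all channels occupied by higher priorities is lost. Any other job that finds all channels busy displaces the oldest job of the lowest priority present, and the displaced job is lost. Let $\gamma_i$ be the loss probability for priority $i$.

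Priority 1 is not affected by the others. For this priority we write $\lambda$, $B$, $\beta$, $\gamma(B)$, and denote by $S,S'$ independent service times.

A {\it formula of order $n$} makes $n$ successive requests. A request names a point $s\ge0$, which may depend on $m$, $\lambda$ and the previous answers. The answer is the first of the values $\beta(s),\beta'(s),\beta''(s),\dots$ that is not yet known. The value $\beta(0)=1$ is known from the start, so requests at $0$ give the moments. The output $\widehat\gamma$ is an arbitrary function of $m$, $\lambda$ and the answers. The formula of~\cite{TSY} for $\gamma_1$ has order~2. For $2\le K\le\infty$, put
$$e_K(m,n)=\inf_{\text{formulas of order }n}\ \ \sup_{B:\ \lambda S\le Km}|\widehat\gamma-\gamma(B)|.$$
The constant output $1/2$ shows that $e_K(m,n)\le1/2$. We choose the time unit so that $\lambda=1$.

We use an auxiliary system with infinitely many channels, empty at time~0. Its jobs $(a,s)$ form a Poisson process with intensity $da\,B(ds)$, and the job $(a,s)$ is present during $[a,a+s)$. Let $\nu(t)$ be the number of jobs at time $t$, let $M(t)=\max_{u\le t}\nu(u)$, let $T$ be the first time at which $\nu=m$, and let $F(t)=P(T\le t)$. The variable $\nu(t)$ is Poisson with mean
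$$r(t)=\int_0^t(1-B(u))\,du=E\min(S,t),$$
and the departures form a Poisson process of rate $B(t)\le1$.

While a given job of priority 1 is in the FCFD system, no later job of this priority can be displaced. Hence the later jobs behave as in the auxiliary system, and the given job is displaced exactly when their number reaches $m$. Its sojourn time is $\min(S,T)$, with $S$ independent of $T$. This and Little's law give
\begin{equation}\label{rep}
\gamma(B)=P(T\le S)=\int F(t)\,B(dt),\qquad E\min(S,T)\le m.
\end{equation}

We often apply the Mecke formula~\cite[Chapter 4]{LP}. For a Poisson process $\Pi$ with diffuse intensity $\mu$ and a function $f\ge0$, it states that
$$E\sum_{\substack{z_1,\dots,z_k\in\Pi\\ \text{distinct}}}f(z_1,\dots,z_k,\Pi)=\int Ef\bigl(z_1,\dots,z_k,\Pi\cup\{z_1,\dots,z_k\}\bigr)\,d\mu^k .$$

Put $p_k(x)=e^{-x}x^k/k!$, with $p_k=0$ for $k<0$, and $\Phi(x)=\sum_{k\ge m}p_k(x)$. The letters $c,C$ denote positive absolute constants, and $C_K$ depends only on $K$. We have $\Phi'=p_{m-1}$, $p_k'=p_{k-1}-p_k$, and $p_k(x)\le x^{-1/2}$. Both $p_{m-1}(m)$ and $p_{m-2}(m)$ are at least $cm^{-1/2}$.

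\section{Construction of weights that a formula does not detect}

Suppose a formula, applied to $B$, names the points $s_1,\dots,s_n$. Suppose $\widetilde B$ is a distribution such that $\widetilde\beta-\beta$ vanishes at $0,s_1,\dots,s_n$. Here and below, a point listed $k$ times is a zero of order at least $k$. By induction, the requests and answers for $\widetilde B$ are the same as for $B$. So the error for one of the two distributions is at least $|\gamma(\widetilde B)-\gamma(B)|/2$.

The distribution $B$ must be chosen before the points are known. We therefore need perturbations bounded independently of the points.

\medskip\noindent{\bf Lemma.} {\it Let $\Psi(z)=\sum_{k\ge0}\alpha_kz^k$ be an entire function with all $\alpha_k>0$, and let $0\le y_0<\dots<y_d$. Put
\begin{equation}\label{omega}
\omega_0=1,\qquad \omega_j=\prod_{k\ne0,j}\frac{y_k-y_0}{|y_k-y_j|},\quad j=1,\dots,d.
\end{equation}
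For any $u_1,\dots,u_d\ge0$ there are real numbers $w_j$, with $w_0=1$ and $|w_j|\le\omega_j$, such that $W(u)=\sum_{j=0}^dw_j\Psi(y_ju)$ vanishes at $u_1,\dots,u_d$.}

\medskip
To prove this, first let $u_1<\dots<u_d$. Denote by $y^{(j)}$ the increasing list of nodes with $y_j$ omitted, and by $\Delta$ the Vandermonde determinant. The Cauchy--Binet formula gives
$$\Gamma_j:=\det\bigl[\Psi(y^{(j)}_ku_i)\bigr]_{i,k=1}^d=\Delta(u)\Delta(y^{(j)})\sum_{0\le l_1<\dots<l_d}\alpha_{l_1}\cdots\alpha_{l_d}P_l(u)P_l(y^{(j)}),$$
where $P_l(u)=\det[u_i^{l_k}]/\Delta(u)$ is a Schur polynomial. Schur polynomials have nonnegative coefficients, and $P_{(0,\dots,d-1)}=1$. Since $y^{(j)}\le y^{(0)}$ in each coordinate,
$$0<\Gamma_j/\Gamma_0\le\Delta(y^{(j)})/\Delta(y^{(0)})=\omega_j.$$
Take $w_j=(-1)^j\Gamma_j/\Gamma_0$. Then $\Gamma_0W(u_i)$ is a determinant with two equal rows, so it is zero. If some $u_i$ coincide, approximate them by distinct points and take a convergent subsequence of the bounded weights. Rolle's theorem gives the required orders of the zeros. The lemma is proved.

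To estimate \eqref{omega}, we use the relations
\begin{equation}\label{prod}
\prod_{\substack{1\le k\le n\\k\ne j}}\frac{k^2}{|k^2-j^2|}=\frac{2\,(n!)^2}{(n-j)!\,(n+j)!}\le2\quad(1\le j\le n),\qquad
\prod_{k=1}^n\frac{k^2}{k^2-1/4}\le\frac\pi2 .
\end{equation}

\section{Evaluation of loss probability for nearly constant service time}

In this section $B$ is concentrated on $[3m/4,5m/4]$, and $t$ belongs to this interval. Let $A(u,v]$ and $D(u,v]$ be the numbers of arrivals and departures of the auxiliary system in $(u,v]$. Let $Z$ be the number of jobs that arrive before $3m/4$ and are present at $t$.

A job that departs by time $t$ has arrived by time $m/2$. Hence $Z$, the arrival process on $[3m/4,t]$, and the departure process on $[3m/4,t]$ involve disjoint sets of jobs and are independent. The variable $Z$ is Poisson with mean at least $m/4$. Therefore, given these two processes,
\begin{equation}\label{anti}
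\text{each of $\nu(t)$, $A(0,t]$ takes any given value with probability at most }2m^{-1/2}.
\end{equation}

\medskip\noindent{\bf 1.} Suppose $B(u)\le1/2$ for $u<u_0$. We show that
\begin{equation}\label{Fr}
0\le F(t)-\Phi(r(t))\le6m^{-1/2}\bigl(1+\sqrt{(t-u_0)_+}\bigr).
\end{equation}
The difference equals $P(\nu(t)<m\le M(t))$. By \eqref{anti}, it is at most $2m^{-1/2}$ times the mean of
$$M(t)-\nu(t)=\max_{3m/4\le u\le t}\bigl(D(u,t]-A(u,t]\bigr).$$
Read this walk backwards from $t$. Until it reaches time $u_0$, its drift is nonpositive and its variance per unit time is at most 2. By Doob's inequality, the mean maximum of this part is at most $2\sqrt{2(t-u_0)_+}$. The remaining part is dominated by a walk with upward rate $1/2$ and downward rate 1, whose maximum has mean 1. This gives \eqref{Fr}.

\medskip\noindent{\bf 2.} For the rest of the section let $S=m+hX$ and $S'=m+hX'$, where $X$ is symmetric about $0$ and $EX^4\le C$. For $h\ge1$ we have
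\begin{equation}\label{large}
\gamma(B)=\Phi(m)-\tfrac12p_{m-1}(m)\,hE|X-X'|+O\bigl(h^{1/2}m^{-1/2}+h^3m^{-3/2}\bigr).
\end{equation}
Indeed, \eqref{rep} and \eqref{Fr} with $u_0=m$ give $\gamma(B)=E\Phi(r(S))+O(h^{1/2}m^{-1/2})$. The variable $r(S)-m=hE[\min(X,X')\mid X]$ has mean $-\frac h2E|X-X'|$, and its absolute moments of orders $k=2,3$ are $O(h^k)$. On $[3m/4,5m/4]$,
$$|\Phi''(x)|=p_{m-1}(x)\,|m-1-x|/x\le Cm^{-3/2}(1+|x-m|).$$
Taylor's formula at $m$ now gives \eqref{large}.

\medskip\noindent{\bf 3.} For small $h$ we need another expansion:
\begin{equation}\label{small}
\gamma(B)=\Phi(m)-\tfrac12p_{m-1}(m)\,h^2EX^2+\tfrac18p_{m-2}(m)\,h^3E|X-X'|^3+O\bigl(h^4m^{-1/2}\bigr).
\end{equation}
To obtain it, put
$$Y=A(0,t]-M(t)=\min_{u\le t}\bigl(D(0,u]+A(u,t]\bigr).$$
Then
$$F(t)=\Phi(t)-P(A(0,t]=m,\ Y\ge1)-P(m<A(0,t]<m+Y).$$
Write the jumps of $\nu$, from the first departure up to time $t$, as a word in the letters $D$ and $A$. The word determines $Y$, its length $l$ is at least $2Y$, and $Y\ge1$ exactly when it contains an $A$.

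Let $[DA]$, $[DAA]$, $[DDA]$ count the subsequences of the indicated forms. Let $\Theta$ count the subsequences of length 4 that begin with $D$. For $l\le3$, inspection gives $Y\le1$ and ${\bf1}\{Y\ge1\}=[DA]-[DAA]-[DDA]$. For $l\ge4$ we have $\Theta\ge\binom{l-1}3$. So in all cases
$$\bigl|{\bf1}\{Y\ge1\}-[DA]+[DAA]+[DDA]\bigr|+(Y-1)_+\le C\Theta .$$
The total rate of jumps is at most 2, so
$$E\Theta\le\int_0^tB(u)\frac{(2(t-u))^3}{6}\,du=\tfrac13E(t-S')_+^4 .$$

We bound the error terms by \eqref{anti} and compute the three counts by the Mecke formula. When $k$ jobs are selected, the condition $A(0,t]=m$ contributes the factor $p_{m-k}(t)$. With $g(u)=\int_0^uB=E(u-S')_+$, we get
\begin{align*}
F(t)={}&\Phi(t)-\tfrac12p_{m-2}(t)E(t-S')_+^2\\
&+p_{m-3}(t)\Bigl(\tfrac16E(t-S')_+^3+\tfrac12\int_0^tg^2\Bigr)+O\bigl(m^{-1/2}E(t-S')_+^4\bigr).
\end{align*}

Now put $t=S$, average, and expand $\Phi$, $p_{m-2}$, $p_{m-3}$ at $m$. Their derivatives of orders 1 to 4 are $O(m^{-1/2})$ on our interval, so the remainders total $O(h^4m^{-1/2})$. Let $\xi=E|S-S'|^3$. By symmetry, the odd central moments of $S$ vanish, and
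$$E(S-S')_+^2=h^2EX^2,\qquad E(S-S')_+^3=\xi/2,\qquad E\bigl[(S-m)(S-S')_+^2\bigr]=\xi/4.$$
Put $\bar g(u)=E(S-u)_+$. Integration by parts, followed by the reflection $u\mapsto2m-u$, gives
$$E\int_0^Sg^2=\int g^2(1-B)=2\int g\bar gB=\int g\bar g=\tfrac16E(S-S')_+^3=\xi/12 .$$
Thus, with all functions evaluated at $m$, the coefficient of $h^2EX^2$ is $\frac12(\Phi''-p_{m-2})=-\frac12p_{m-1}$. The coefficient of $\xi$ is
$$-\tfrac18(p_{m-3}-p_{m-2})+\bigl(\tfrac1{12}+\tfrac1{24}\bigr)p_{m-3}=\tfrac18p_{m-2}.$$
This proves \eqref{small}.

\section{Lower bounds for error of arbitrary formula}

Fix a formula of order $n$. We construct two pairs $B,\widetilde B$. In each pair, $B$ does not depend on the formula, and $s_1,\dots,s_n$ are the points named for $B$.

\medskip\noindent{\bf 1. A symmetric pair.} Let $H\ge8$ and $0<h\le m/(4nH)$. Apply the lemma with $\Psi(z)=\cosh\sqrt z$, the nodes $y_j=x_j^2$, where
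$$(x_0,\dots,x_{n+3})=(0,\,1,\,2,\,H/2,\,H,\,2H,\dots,nH),$$
and the zeros $0,0,0,h^2s_1^2,\dots,h^2s_n^2$. The multiple zero at the origin gives
\begin{equation}\label{mom}
\sum_j w_j=\sum_j w_jx_j^2=0.
\end{equation}
Put $\Omega=\sum_j\omega_j$. Define symmetric variables $X,\widetilde X$ by
$$P(|X|=x_j)=\omega_j/\Omega,\qquad P(|\widetilde X|=x_j)=(\omega_j+w_j)/\Omega .$$
Let $B,\widetilde B$ be the distributions of $m+hX$ and $m+h\widetilde X$. They are concentrated on $[3m/4,5m/4]$ and have equal variances. The formula does not distinguish them, since
$$\widetilde\beta(s)-\beta(s)=e^{-sm}W(h^2s^2)/\Omega .$$

By \eqref{omega} and \eqref{prod}, the weight $\omega$ is at most $CH^{-4}$ at the point $H/2$, and at most $CH^{-4}j^{-6}$ at the point $jH$. Hence
$$\sum_{j\ge3}\omega_jx_j^k\le CH^{k-4},\qquad 0\le k\le4.$$
In particular, $EX^4\le C$ and $E\widetilde X^4\le C$.

As $H\to\infty$, \eqref{omega} gives $\omega_1\to4/3$ and $\omega_2\to1/3$, and \eqref{mom} gives $w_1\to-4/3$ and $w_2\to1/3$. The convergence is uniform in $n$, $h$ and the $s_i$. Since the fourth moments are bounded, we obtain the following limits, with the same uniformity.
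$$
\begin{array}{c|ccc|cc}
 & P(|X|=0) & P(|X|=1) & P(|X|=2) & E|X-X'| & E|X-X'|^3\\ \hline
B & 3/8 & 1/2 & 1/8 & 35/32 & 35/8\\
\widetilde B & 3/4 & 0 & 1/4 & 7/8 & 5
\end{array}
$$
Fix an absolute constant $H$ so large that each of the last two quantities differs by at least $1/5$ between $B$ and $\widetilde B$. By \eqref{large} and \eqref{small}, there are positive absolute constants $h_0\le1\le h_1$ and $c_1$ such that
$$|\gamma(\widetilde B)-\gamma(B)|\ge
\begin{cases}
c\,h\,m^{-1/2}, & h_1\le h\le c_1\sqrt m,\\
c\,h^3m^{-1/2}, & h\le h_0.
\end{cases}$$

Let $h_*=\min\{m/(4nH),\,c_1\sqrt m\}$. If $h_*\ge h_1$, take $h=h_*$; the difference is at least $c\min\{\sqrt m/n,1\}$. Otherwise take $h=h_0h_*/h_1$; the difference is at least $c\min\{m^{5/2}/n^3,m\}$. In both cases it is at least $c\,\varepsilon(m,n)$.

\medskip\noindent{\bf 2. A pair with loss probabilities near 0 and near 1.} Put $H=(m/n^2)^{1/3}$ and $h=m/(8nH)$, and suppose $H\ge36$. Apply the lemma with $\Psi(z)=\sinh\sqrt z/\sqrt z$, the nodes $y_j=x_j^2$, where
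$$(x_0,\dots,x_{n+1})=(1,\,H/2,\,H,\,2H,\dots,nH),$$
and the zeros $0,h^2s_1^2,\dots,h^2s_n^2$. By \eqref{prod},
$$\sum_{j\ge1}\omega_j\le\frac\pi2+\sum_{j\ge1}\frac2{4j^2-1}<3 .$$
Denote by $\delta_x$ the unit mass at $x$. The measures
$$\mu=\delta_{-1}+\sum_{j\ge1}\frac{\omega_j}{x_j}(\delta_{x_j}+\delta_{-x_j}),\qquad
\widetilde\mu=\mu+\sum_{j\ge0}\frac{w_j}{x_j}(\delta_{x_j}-\delta_{-x_j})$$
are nonnegative and have the same mass $\Omega\le1+12/H\le4/3$. Let $X,\widetilde X$ have the laws $\mu/\Omega$ and $\widetilde\mu/\Omega$. Then $P(X=-1)=P(\widetilde X=1)=1/\Omega$. Since $\sum_jw_j=0$, the negative parts of $X$ and $\widetilde X$ have the same mean $\kappa\le4$.

Put $b=m+h\kappa-h/2$, and let $B,\widetilde B$ be the distributions of $b+hX$ and $b+h\widetilde X$. They are concentrated on $[3m/4,5m/4]$. The formula does not distinguish them, since
$$\widetilde\beta(s)-\beta(s)=-2hs\,e^{-sb}\,W(h^2s^2)/\Omega .$$
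We have $r(b)=\widetilde r(b)=b-h\kappa=m-h/2$. Hence $r(b-h)\le m-h/2$ and $\widetilde r(b+h)\ge m-h/2+h/\Omega\ge m+h/4$. Using \eqref{rep} and \eqref{Fr}, with $t=u_0=b-h$ for the first inequality, we get
$$\gamma(B)\le1-\frac1\Omega+\Phi(m-h/2)+\frac6{\sqrt m},\qquad\gamma(\widetilde B)\ge\frac{\Phi(m+h/4)}\Omega .$$
By Chebyshev's inequality, $\Phi(m-h/2)$ and $1-\Phi(m+h/4)$ are $O(m/h^2)$. Also $m/h^2=64/H$ and $m^{-1/2}\le1/H$. Therefore $\gamma(B)\le C/H$ and $\gamma(\widetilde B)\ge1-C/H$.

The two pairs prove the following theorem. Its second bound is trivial when $H<36$, provided $C\ge18$.

\medskip\noindent{\bf Theorem 1.} {\it For all $m\ge2$, $n\ge1$ and $2\le K\le\infty$,
$$e_K(m,n)\ge c\,\varepsilon(m,n),\qquad e_K(m,n)\ge\frac12-C\Bigl(\frac{n^2}m\Bigr)^{1/3}.$$}

\noindent{\bf Remark 1.} The cubic term of \eqref{small}, which rules out exact formulas, has the factor $p_{m-2}(m)$. This factor vanishes only for $m=1$, where the formula of~\cite{TSY} is exact.

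\section{Estimating attainable accuracy}

Let $2\le K<\infty$ and $L=Km$, and let $B$ be concentrated on $(0,L]$. We show that the derivative of $\gamma$ with respect to $B$ is a sufficiently smooth function of the service time, even if $B$ has atoms. We then approximate this function by exponentials.

\medskip\noindent{\bf 1. Time spent near the level $m$.} For $0\le v\le t\le L$, put
$$q(v,t)=P(\nu(v)\ge m-3,\ M(t)\le m-1).$$
We show that
\begin{equation}\label{q}
q(v,t)\le C_Km^{-1/2},\qquad\int_0^tq(v,t)\,dv\le C_Km^{-1/2}.
\end{equation}
This is trivial for $m<8$. Otherwise divide $[0,t]$ into at most $8K+1$ intervals of length at most $m/8$. It suffices to treat $v$ in one of them, $I=[t_1,t_2]$. If $r(t_2)<m/4$, the Poisson tail bound gives $q(v,t)\le Ce^{-cm}$, which is enough. So let $r(t_2)\ge m/4$. Since $r(t_2)\le m/8+L(1-B(m/8))$, we have
$$B(m/8)\le\zeta:=1-1/(8K).$$

Put
$$R(v)=\max_{t_1\le u\le v}\nu(u),\qquad Q(v)=R(v)-\nu(v),\qquad U(v)=R(t_2)-R(v).$$
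The event defining $q(v,t)$ implies $Q(v)\le2$, $U(v)\le2$ and $m-3\le\nu(v)\le m-1$. The number of jobs present throughout $I$ is Poisson with mean $r(t_2)-r(t_2-t_1)\ge m/8$. It is independent of the other jobs and does not affect $Q$ or $U$. Conditioning on the other jobs gives
$$q(v,t)\le Cm^{-1/2}P(Q(v)\le2,\ U(v)\le2).$$
It remains to bound $V_{0,2}+V_{1,2}+V_{2,2}$, where
$$V_{i,j}=\int_IP(Q(v)=i,\ U(v)\le j)\,dv .$$

If $Q(v)=0$, adding a job that arrives at $v$ makes $R$ jump at $v$ and does not increase $U(v)$. A path has at most $j+1$ jumps of $R$ with $U\le j$. By the Mecke formula, $V_{0,j}\le j+1$.

If $Q(v)=i+1$, adding such a job makes $Q$ jump from $i+1$ to $i$ and increases $U(v)$ by at most 1. So $V_{i+1,j}$ is at most the mean number of these jumps with $U\le j+1$. Since $Q(t_1)=0$, each of them is matched with the last preceding jump of $Q$ from $i$ to $i+1$. The matching is injective, and $R$ and $U$ are constant between matched jumps. Thus $V_{i+1,j}$ is at most the mean number of departure times $v\in I$ with $Q(v)=i+1$ and $U(v)\le j+1$.

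Delete the job departing at such a time $v$. The path after $v$ is unchanged, and there are two cases.
\begin{itemize}
\item $R(v)$ decreases by 1. Then the new path has $Q(v)=i$ and $U(v)\le j+2$.
\item $R(v)$ is unchanged. Then the new path has $Q(v)=i+1$ and $U(v)\le j+1$. The deleted job must have arrived after $t_1$, so its length is at most $m/8$.
\end{itemize}
The Mecke formula gives $V_{i+1,j}\le V_{i,j+2}+\zeta V_{i+1,j+1}$. Since $V_{i,j}\le m/8$, we may iterate:
$$V_{i+1,j}\le\sum_{k\ge0}\zeta^kV_{i,j+k+2}.$$
Hence $V_{i,j}\le C_K(j+1)$ for $i\le2$, and \eqref{q} is proved.

\medskip\noindent{\bf 2. Derivative of the loss probability.} For $0<x\le L$, put
$$\psi_t(x)=\int_0^tP\bigl(M(t)\le m-1,\ \nu(u)=m-1\text{ for some }u\in[a,a+x)\cap[0,t]\bigr)\,da,$$
$$\varphi(x)=F(x)+\int\psi_t(x)\,B(dt).$$
The integrand in $\psi_t$ is the increase of $P(M(t)\ge m)$ caused by adding the job $(a,x)$.

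Let $\widetilde B$ also be concentrated on $(0,L]$, and let the index $\theta$ refer to the distribution $(1-\theta)B+\theta\widetilde B$. Expand $F_\theta(t)$ according to the number of arrivals in $[0,t]$ and differentiate termwise. Since $\widetilde B-B$ has total mass zero, we get $\partial_\theta F_\theta(t)=\int\psi_{t,\theta}\,d(\widetilde B-B)$. So, by \eqref{rep},
\begin{equation}\label{der}
\gamma(\widetilde B)-\gamma(B)=\int_0^1d\theta\int\varphi_\theta\,d(\widetilde B-B).
\end{equation}
We show that, for every $B$ on $(0,L]$ and all $x,x'\in(0,L)$,
\begin{equation}\label{smooth}
|\varphi'(x)|+|\varphi''(x)|\le C_Km^{-1/2},\qquad|\varphi''(x)-\varphi''(x')|\le C_Km^{-1/2}|x-x'| .
\end{equation}

For $0\le u\le a\le v\le t\le L$ and $d\ge v$, define
$$J(u,a,v,d,t)=P\bigl(\nu(a)=\nu(v)=m-2,\ \nu\le m-2\text{ on }[u,\min(d,t)],\ M(t)\le m-1\bigr).$$
Clearly $J\le q(v,t)$. Let $J^*$ be the value after each argument is moved by at most $\eta$. The event can cease to hold only if some job arrives or departs in one of five intervals of length at most $\eta$. Such jobs have total intensity at most $10\eta$. Deleting one job from a path in the event leaves $\nu(v)\ge m-3$ and $M(t)\le m-1$. So the Mecke formula gives
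\begin{equation}\label{J}
J-J^*\le10\eta\,q(v,t).
\end{equation}
The same holds with the two sets of arguments interchanged.

Consider $F$ first. It has the density $f(x)=P(\nu(x)=m-1,\ M(x)\le m-1)\le q(x,x)$. The event in this probability is entered by an arrival and is left by an arrival or a departure. Counting these transitions by the Mecke formula, we find that $f$ is absolutely continuous and, almost everywhere,
$$f'(x)=J(x,x,x,x,x)-f(x)-\int G_0(x,t)\,B(dt),$$
$$G_0(x,t)={\bf1}\{x\ge t\}\,J(x-t,x,x,x,x).$$
Here $t$ is the length of the departing job.

Now consider $\psi_t$. Call a {\it gap} a maximal interval on which $\nu\le m-2$ and which ends by time $t$ with a jump to $m-1$. Fix a path with $M(t)\le m-1$. The times $a$ counted in $\psi_t(x)$ are those with $\nu(a)=m-1$, together with the last $\min(x,y)$ time units of each gap of length $y$. Thus $\psi_t'(x)$ is the mean number of gaps longer than $x$, counted on the event $M(t)\le m-1$. Applying the Mecke formula to the job that ends a gap, we get
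$$0\le\psi_t'(x)\le\int_0^tq(v,t)\,dv .$$

The same formula gives the density of gap lengths. For the gap starting at time 0 and ended by a job of length $s$, it gives
$$G_1(x,t)={\bf1}\{x<t\}\int J(0,x,x,x+s,t)\,B(ds).$$
Any other gap $[v-x,v)$ starts with the departure of a job of some length $s'$ and ends with the arrival of another job of some length $s$. Selecting both jobs gives the density
$$G_2(x,t)=\iint B(ds)B(ds')\int_{\min(x+s',t)}^tJ(v-x-s',v-x,v,v+s,t)\,dv .$$
So $\psi_t''=-G_1-G_2$. Consequently $\varphi'$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{second}
\varphi''(x)=J(x,x,x,x,x)-f(x)-\int(G_0+G_1+G_2)(x,t)\,B(dt).
\end{equation}

By \eqref{q}, the functions $f$, $f'$, $\psi_t'$, $J$, $G_0$, $G_1$, $G_2$ are bounded by $C_Km^{-1/2}$. The terms of \eqref{second} are also Lipschitz in $x$ with constant $C_Km^{-1/2}$, for the following reasons.
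\begin{itemize}
\item For $f$ this follows from the bound on $f'$, and for $J(x,x,x,x,x)$ from \eqref{J} and \eqref{q}.
\item In $G_2$ the arguments $v,t$ do not move with $x$. By \eqref{J}, its Lipschitz constant is at most $10\int_0^tq(v,t)\,dv+\sup_vq(v,t)$.
\item By \eqref{J} and \eqref{q}, $G_1$ has the required constant for $x<t$, and $G_0$ has it for $x\ge t$. Their jumps at $x=t$ cancel, because $G_1(t-,t)=J(0,t,t,t,t)=G_0(t,t)$.
\end{itemize}
Hence \eqref{second} holds everywhere, and \eqref{smooth} is proved.

\medskip\noindent{\bf 3. Approximation by exponentials.} We use Jackson's theorem~\cite[Chapter 7]{DL} for $k=1$ and $k=3$. If the derivative of order $k-1$ of a function has Lipschitz constant $\Lambda$ on an interval of length at most 1, then, for $n\ge k$, the function is uniformly within $C\Lambda n^{-k}$ of a polynomial of degree at most $n$.

Suppose that
\begin{equation}\label{match}
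\widetilde\beta(k/m)=\beta(k/m),\qquad k=1,\dots,n.
\end{equation}
Then any polynomial of degree at most $n$ in $y=e^{-x/m}$ may be subtracted from $\varphi_\theta$ in \eqref{der}. By \eqref{smooth}, the function $\varphi_\theta(-m\ln y)$ on $[e^{-K},1]$ has Lipschitz constant $C_K\sqrt m$, and its second derivative has Lipschitz constant $C_Km^{5/2}$. Taking $k=1$ in Jackson's theorem for $n\le m$, and $k=3$ for $n>m$, we obtain
$$|\gamma(\widetilde B)-\gamma(B)|\le C_K\,\varepsilon(m,n).$$

Now let $B,\widetilde B$ be arbitrary distributions on $(0,\infty)$ satisfying \eqref{match}. Replacing each service time $S$ by $\min(S,L)$ does not change $\nu$ on $[0,L]$. By \eqref{rep}, it decreases $\gamma$ by
$$P(L<T\le S)\le E\min(S,T)/L\le1/K .$$
Apply \eqref{der} to the two truncated distributions. Its inner integral equals $\int\varphi_\theta(\min(x,L))\,(\widetilde B-B)(dx)$. The integrand, as a function of $y\in[0,1]$, has Lipschitz constant $C_K\sqrt m$. Hence
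$$|\gamma(\widetilde B)-\gamma(B)|\le1/K+C_K\sqrt m/n .$$

Consider the formula that requests the values in \eqref{match}, selects any admissible distribution having these values, and outputs its loss probability. The last estimates bound its error. Together with Theorem~1, they give the main result.

\medskip\noindent{\bf Theorem 2.} {\it For all $m\ge2$, $n\ge1$ and $2\le K<\infty$,
$$c\,\varepsilon(m,n)\le e_K(m,n)\le C_K\,\varepsilon(m,n),\qquad e_\infty(m,n)\le\frac1K+C_K\frac{\sqrt m}n .$$
The upper bounds are attained using only $\beta(\lambda/m),\beta(2\lambda/m),\dots,\beta(n\lambda/m)$. In particular, $e_\infty(m,n)\to0$ if and only if $n/\sqrt m\to\infty$, and $e_\infty(m,n)\to1/2$ if $n/\sqrt m\to0$.}

\section{Lower bound for second priority}

Let $N=2$, and fix $m\ge2$ and $n$. Consider a formula for $\gamma_2$ that makes $n$ requests about $\beta_2$ at points $s_1,\dots,s_n\ge0$ determined by $m,\lambda_1,\lambda_2$. Its output may also use the whole distribution $B_1$. The formula of~\cite{TSY} is of this kind, with the points $0$ and $(\lambda_1+\lambda_2)/m$. We choose $B_1$ so that displacements occur on a time scale that the points miss.

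Let $H$ be large, $\lambda_1=1$, and $\lambda_2=H^{-4n-4}$. The intervals $(H^{-2}/\tau,\,H^2/\tau)$ for $\tau=H^4,H^8,\dots,H^{4n+4}$ are disjoint. Fix a value $\tau$ whose interval contains no $s_i$. Let the service time of priority 1 be the constant $b=\tau^{-1/(m-1)}<1$. Priority 1 then occupies all channels at time $u$ exactly when at least $m$ of its jobs have arrived in $(u-b,u]$.

Let $\ell(t)$ be the loss probability of a priority 2 job of length $t$ arriving at time 0. The job is lost if priority 1 occupies all channels at some time in $[0,t)$. Otherwise it can be lost only if another priority 2 job arrives in this interval. Therefore
\begin{equation}\label{ell}
\ell(t)\le b^m+tb^{m-1}+\lambda_2t\le\frac{1+2t}\tau,\qquad1-\ell(t)\le\bigl(1-p_m(b)\bigr)^{\lfloor t/b\rfloor}.
\end{equation}
Since $p_m(b)/b\ge1/(e\,m!\,\tau)$, as $H\to\infty$ we have $\ell(t)\to0$ if $t/\tau\to0$, and $\ell(t)\to1$ if $t/\tau\to\infty$.

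Put $s_*=H^{-2}/\tau$. Number the points so that $s_1,\dots,s_k\le s_*$ and the others are at least $H^2/\tau$. Apply the lemma with $\Psi(z)=e^z$, the nodes
$$(y_0,\dots,y_{k+1})=(0,\,H\tau,\,H^2\tau,\,2H^2\tau,\dots,kH^2\tau),$$
and the zeros $s_*,s_*-s_1,\dots,s_*-s_k$. The signed measure $\sigma=\sum_jw_je^{s_*y_j}\delta_{y_j}$ has the transform $W(s_*-s)$, which vanishes at $0,s_1,\dots,s_k$. By \eqref{omega}, its mass at $jH^2\tau$ is at most $e^j\binom kj/(jH-1)$ in absolute value. Its mass at $0$ is 1, and its total mass is zero. Hence $\sigma=\delta_0-\delta_{H\tau}+o(1)$ in total variation as $H\to\infty$.

Put $\eta=\tau/H$. Convolve $\sigma$ with $\delta_\eta$ and, for each $i>k$, with $\delta_\eta-e^{-s_i\eta}\delta_0$. The result is a finitely supported measure on $(0,\infty)$ whose transform vanishes at $0,s_1,\dots,s_n$. Since $e^{-s_i\eta}\le e^{-H}$ for $i>k$, it equals
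$$\delta_{t_0}-\delta_{t_0+H\tau}+o(1),\qquad t_0=(n-k+1)\tau/H .$$
Its positive and negative parts have equal mass. After normalization they give distributions $B_2,\widetilde B_2$ that the formula does not distinguish. By \eqref{ell}, the corresponding values of $\gamma_2$ tend to 0 and to 1. This proves the following.

\medskip\noindent{\bf Theorem 3.} {\it Let $N=2$, $m\ge2$ and $n\ge1$. Suppose a formula for $\gamma_2$ uses $m,\lambda_1,\lambda_2,B_1$, and $n$ requests about $\beta_2$ at nonnegative points depending only on $m,\lambda_1,\lambda_2$. Then the supremum of its absolute error over all arrival rates and service time distributions is at least $1/2$.}

\section{Conclusion}

For one channel, one value of the transform gives the loss probability of the highest priority exactly. For $m\ge2$ channels and service times at most $Km/\lambda$, with $K\ge2$ fixed, the best formula of order $n$ has worst-case error of the order \eqref{rate}. With $o(\sqrt m)$ requests, no formula is asymptotically better in the worst case than the constant $1/2$. For the second priority, this holds for every $n$ and already for two channels, if the points depend only on $m$ and the arrival rates. These are worst-case statements, and they do not exclude good accuracy for particular families of distributions. We have not determined the exact order of the error for unbounded service times, or for lower priorities with adaptively chosen points.

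\begin{thebibliography}{99}
\bibitem{Ka} Katzschner L. Loss systems with displacing priorities. Sixth International Teletraffic Congress, Munich, 1970, pp. 224/1--224/8.
\bibitem{Ta} Tatashev A.G. A queueing system with invariant discipline. Automation and Remote Control, 1991, vol. 52, no. 7, pp. 1034--1037.
\bibitem{Al} Alencar M.S., Tatashev A.G., Seleznjev O.V., Yashina M.V. Queueing systems with some versions of limited processor sharing discipline. arXiv:2202.11488, 2022.
\bibitem{Ya} Yang H., Fu J., Wu J., Zukerman M. A study of a loss system with priorities. arXiv:2308.07344, 2023.
\bibitem{TSY} Tatashev A.G., Seleznjev O.V., Yashina M.V. Approach to evaluating characteristics of multichannel loss system with FCFD preempted priority discipline. arXiv:2207.07123, 2022.
\bibitem{GHDZ} Gupta V., Harchol-Balter M., Dai J.G., Zwart B. On the inapproximability of $M/G/K$: why two moments of job size distribution are not enough. Queueing Systems, 2010, vol. 64, pp. 5--48.
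\bibitem{GO} Gupta V., Osogami T. On Markov--Krein characterization of the mean waiting time in $M/G/K$ and other queueing systems. Queueing Systems, 2011, vol. 68, pp. 339--352.
\bibitem{BE} Borwein P., Erd\'elyi T. A sharp Bernstein-type inequality for exponential sums. J. Reine Angew. Math., 1996, vol. 476, pp. 127--141.
\bibitem{KT} Khare A., Tao T. On the sign patterns of entrywise positivity preservers in fixed dimension. Amer. J. Math., 2021, vol. 143, pp. 1863--1929.
\bibitem{KV} Kong W., Valiant G. Spectrum estimation from samples. Ann. Statist., 2017, vol. 45, pp. 2218--2247.
\bibitem{LP} Last G., Penrose M. Lectures on the Poisson Process. Cambridge University Press, 2017.
\bibitem{DL} DeVore R.A., Lorentz G.G. Constructive Approximation. Springer, 1993.
\end{thebibliography}

\end{document}
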